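\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\GF}{\mathrm{GF}(2)}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Totally half-modular integer programs with the Edmonds--Johnson property are solvable\\ in strongly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An integral matrix $A$ has the Edmonds--Johnson property if a single round of Chv\'atal--Gomory cuts produces the integer hull of $\{x: b\le Ax\le c,\ l\le x\le u\}$ whenever $b,c,l,u$ are integral. Gerards and Schrijver proposed a description of the totally half-modular matrices with this property by two excluded minors. Del Pia recently refuted their conjecture, and no description of the class is known. We prove that integer programs over all matrices of the class can nevertheless be solved in strongly polynomial time. More generally, one can optimize in polynomial time over the Chv\'atal closure whenever the matrix is totally half-modular and does not contain the $3\times4$ minor of the conjecture. The proof attaches binary matroids to each vertex of the polytope, and shows that excluding this minor gives them the max-flow min-cut property of Seymour. With the same matroids, we prove the Gerards--Schrijver conjecture for all matrices whose subdeterminants are at most $2$ in absolute value. The next possible value is $4$, for which it fails.
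\end{abstract}

\section{Introduction}\label{sec:intro}

Let $P\subseteq\R^n$ be a rational polytope, and let $P_I$ be the convex hull of its integral points. If $\pi\in\Z^n$ and $\pi x\le\delta$ holds on $P$, then the \emph{Chv\'atal--Gomory cut} $\pi x\le\lfloor\delta\rfloor$ holds on $P_I$. Imposing all these cuts on $P$ gives the \emph{Chv\'atal closure} $P'$. For $A\in\Z^{m\times n}$ and integral vectors $b,c,l,u$, let
\[
P(A;b,c,l,u):=\{x\in\R^n:\ b\le Ax\le c,\ l\le x\le u\}.
\]
All these polytopes satisfy $P=P_I$ exactly when $A$ is totally unimodular. If they all satisfy $P'=P_I$, then $A$ is said to have the \emph{Edmonds--Johnson property} (\emph{EJ property})~\cite{GerSch86}. The name comes from the theorem of Edmonds and Johnson~\cite{EdmJoh73} that the constraint matrices of general matching problems have it.

In this paper we study the integer program
\begin{equation}\label{eq:IP}
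\max\{wx:\ x\in P(A;b,c,l,u)\cap\Z^n\}
\end{equation}
for matrices $A$ with the EJ property. The equality $P'=P_I$ does not by itself give an algorithm, since $P'$ can have exponentially many facets. Chv\'atal~\cite{Chv73} asked whether $0/1$ programs are easy when a bounded number of rounds of cuts gives $P_I$, and Del Pia~\cite{dP26lattice} showed that they are as hard as lattice problems already when $P'=P_I$. The EJ property is a stronger hypothesis, since it concerns all right-hand sides.

The main known classes with the EJ property are those of~\cite{EdmJoh73,GerSch86,ConGerZam07,dPZam09,AppKotPapPit07,dPMusZam18}. Their members are \emph{totally half-modular} (\emph{THM}): they are integral, and every nonsingular square submatrix has a half-integral inverse. So their entries are $0$, $\pm1$ or $\pm2$, and their nonzero subdeterminants are powers of $2$ up to sign. Each of these classes is defined by a graph, and the known algorithms use that graph. For example, cuts are separated by computing minimum odd cuts~\cite{PadRao82} or shortest odd cycles~\cite{GerSch86}; see also the recent algorithm of Zambelli~\cite{Zam26} for dual network problems. Caprara and Fischetti~\cite{CapFis96} showed that $\{0,\frac12\}$-cuts can be separated in polynomial time when the matrix represents a graphic or cographic matroid modulo $2$, and that the problem is NP-hard in general.

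One could hope to treat all THM matrices with the EJ property by first describing them. The \emph{minors} of a matrix are the matrices that can be reached from it with the following operations:
\begin{enumerate}[label=(\roman*)]
\item deletion, permutation and negation of rows and columns;
\item division of an even row by $2$;
\item the \emph{pivot} $\begin{pmatrix}1&\beta\\ \alpha&D\end{pmatrix}\mapsto\begin{pmatrix}-1&\beta\\ \alpha&D-\alpha\beta\end{pmatrix}$.
\end{enumerate}
Minors inherit both total half-modularity and the EJ property, and the THM matrices
\[
A_3:=\begin{pmatrix}1&2&0\\1&2&2\\1&0&2\end{pmatrix},\qquad
A_4:=\begin{pmatrix}2&1&1&0\\2&1&0&1\\2&0&1&1\end{pmatrix}
\]
lack the EJ property~\cite{dP09thesis}. The Gerards--Schrijver conjecture asserted that every THM matrix without these two minors has the EJ property. It was verified for two graph classes~\cite{GerSch86,dPMusZam18}, but Del Pia~\cite{dP26} recently gave a $5\times6$ counterexample $A_6$ and reported two more. It is not known whether the list of minimal obstructions is finite.

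\subsection*{The results}

We show that~\eqref{eq:IP} can be solved efficiently for the whole class, whatever the obstructions are. In strongly polynomial algorithms, we count rounding a number down as one arithmetic operation.

\begin{theorem}\label{thm:main}
There is a strongly polynomial algorithm that, given a THM matrix $A$ and integral vectors $b,c,l,u,w$, either solves the integer program~\eqref{eq:IP} or correctly declares that $A$ does not have the EJ property.
\end{theorem}

The reason is that excluding $A_4$ already makes the Chv\'atal closure tractable.

\begin{theorem}\label{thm:sep}
There is a polynomial-time algorithm that, given a THM matrix $A$, integral vectors $b,c,l,u$ and $z\in\Q^n$, either solves the separation problem for $z$ and the Chv\'atal closure of $P(A;b,c,l,u)$, or correctly declares that $A_4$ is a minor of $A$.
\end{theorem}

Our method also determines the range of subdeterminants in which the conjecture is true.

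\begin{theorem}\label{thm:bimodular}
Let $A$ be a matrix whose subdeterminants all lie in $\{0,\pm1,\pm2\}$. Then $A$ has the EJ property if and only if $A_4$ is not a minor of $A$.
\end{theorem}

These matrices are THM, by Cramer's rule. The bound $2$ cannot be raised to $4$, because $A_6$ arises from a totally unimodular matrix by doubling two columns. For the matrices of Theorem~\ref{thm:bimodular}, a strongly polynomial algorithm for~\eqref{eq:IP} is due to Artmann, Weismantel and Zenklusen~\cite{ArtWeiZen17}. In Theorem~\ref{thm:main}, the subdeterminants can be exponentially large.

\subsection*{Proof ideas}

\paragraph{The matroids of a vertex (Section~\ref{sec:vertex}).}
In suitable coordinates, the inequalities that are tight at a fractional vertex have some even columns. We keep one of these columns, halve it, and reduce modulo $2$. This gives a binary matroid with a distinguished element $\Omega$. If $\Omega$ lies in a minor isomorphic to the dual Fano matroid $F_7^*$, then total half-modularity determines the corresponding integral matrix, and it is $A_4$ (Proposition~\ref{prop:A4}). The absence of such a minor is the condition in Seymour's characterization of the binary matroids with the max-flow min-cut property~\cite{Sey77}.

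\paragraph{Shortest odd cycles (Section~\ref{sec:cycles}).}
In such a matroid we find a shortest cycle through $\Omega$ with a prescribed parity (Proposition~\ref{prop:cycles}). Without the parity constraint, this was done by Truemper~\cite{Tru87}. We split the matroid along small separations, as in~\cite{GroTru89,ArtWeiZen17}. The main point is that every part is regular or again has the max-flow min-cut property, with respect to an element along which it is attached (Lemma~\ref{lem:inherit}).

\paragraph{Separation and optimization (Section~\ref{sec:algorithm}).}
We write $z$ as a convex combination of at most $n+1$ vertices. Since the vertices are half-integral, every cut violated by $z$ is derived from inequalities that are all tight at one of them. So we never need to search the whole matrix, and the matroids of these vertices suffice.

\paragraph{Subdeterminants at most $2$ (Section~\ref{sec:bimodular}).}
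Here the matroid of a vertex becomes regular when $\Omega$ is deleted. We deduce a packing theorem (Proposition~\ref{prop:packing}), which shows that one round of cuts suffices at each vertex.

Section~\ref{sec:remarks} gives a further consequence and two open questions.

\section{The matroids of a vertex}\label{sec:vertex}

In this section we translate the exclusion of $A_4$ into a property of binary matroids. We refer to~\cite{Oxl11} for matroid theory. Recall that $F_7$ is the matroid of the seven nonzero vectors of $\GF^3$. Its dual $F_7^*$ is the matroid of any seven of the eight vectors outside a linear hyperplane of $\GF^4$. We call an element of a binary matroid \emph{Mengerian} if it belongs to no minor isomorphic to $F_7^*$.

We use the notation of~\cite{dP26}. The family $E(A)$ consists of the rows of $A$ and the $n$ unit row vectors, and $N(A)$ is the binary matroid of $E(A)$ modulo $2$. The system defining $P=P(A;b,c,l,u)$ is written $\tilde Ax\le h$, and its inequalities are called \emph{sides}. The normal $\tilde a_i$ of side $i$ is, up to sign, an element of $E(A)$, which \emph{underlies} the side. Its \emph{slack} is $s_i(x):=h_i-\tilde a_ix$. For a set $C$ of sides, let $h(C):=\sum_{i\in C}h_i$ and $s_C(x):=\sum_{i\in C}s_i(x)$. We call $C$ \emph{odd} if $\sum_{i\in C}\tilde a_i\equiv0\pmod2$ and $h(C)$ is odd.

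\begin{lemma}[{Appa and Kotnyek~\cite{AppKot04}; see \cite[Lemma~3.1]{dP26} and its proof}]\label{lem:closure}
If $A$ is THM, then $\tilde A$ is THM, the vertices of $P$ are half-integral, and
\[
P'=\{x\in P:\ s_C(x)\ge1\text{ for every odd set }C\}.
\]
\end{lemma}

A pivot in row $a$ and column $j$ is the unimodular change of variables that takes $ax$ as a variable in place of $x_j$. Up to sign, $a$ becomes a unit vector and the $j$th unit vector becomes a row.

\begin{lemma}\label{lem:basis}
Let $A$ be THM, and let $B$ be a basis of $N(A)$. Then at most $n$ pivots, together with sign changes, turn $A$ into a matrix $A_B$ for which the elements of $B$ are the unit vectors.
\end{lemma}

\begin{proof}
Suppose that an element of $B$ is a row. Since $B$ is independent modulo $2$, this row has an odd entry in a column whose unit vector is not in $B$. The entry is $\pm1$, so we can pivot on it after a sign change. The new matrix is THM, and one more element of $B$ is a unit vector.
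\end{proof}

\begin{proposition}\label{prop:A4}
Let $X=(Y\ \ 2q)$ be a THM matrix, where $q$ is an integral column. Let $M:=N((Y\ \ q))$, and let $\Omega\in M$ be the last unit vector. If $\Omega$ is not Mengerian, then $A_4$ is a minor of $X$.
\end{proposition}

\begin{proof}
We first pass to a $3\times4$ matrix. Let $F=M/I\setminus J$ be an $F_7^*$ minor containing $\Omega$, with $I$ independent and $J$ coindependent. We have $F_7^*\cong N(Z)$, where
\[
Z:=\begin{pmatrix}1&1&0&1\\1&0&1&1\\0&1&1&1\end{pmatrix}.
\]
The automorphism group of $F_7^*$ is transitive on the elements. So $F$ has an ordered basis $B_0$, with last element $\Omega$, in which the other three elements have the rows of $Z$ as coordinates. The set $B:=I\cup B_0\setminus\{\Omega\}$ is a basis of $M/\Omega=N(Y)$. Apply to $X$ the operations that Lemma~\ref{lem:basis} gives for $Y$ and $B$. No pivot is in the last column, so these operations commute with halving that column. Then keep only the columns of $B_0$ and the rows of the other three elements of $F$. We obtain a minor $(Y_0\ \ 2q_0)$ of $X$ with $(Y_0\ \ q_0)\equiv Z\pmod2$.

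Next, we determine its entries. Those of $q_0$ are $\pm1$, and we make them $1$ by negating rows. Let $\alpha=\pm1$ and $\beta\ne\alpha$ be two entries of one column of $Y_0$. The inverse of $\left(\begin{smallmatrix}\alpha&2\\ \beta&2\end{smallmatrix}\right)$ has the entry $\alpha/(2(\alpha-\beta))$, so $|\alpha-\beta|=1$. Hence the two odd entries of each column are equal. After negating columns, they are $1$, and the even entry is $0$ or $2$. The three even entries of $Y_0$ lie in distinct rows and columns. If two of them were $2$, there would be a $2\times2$ submatrix with determinant $\pm3$, which is impossible. If none is $2$, the matrix is $A_4$ up to a permutation of the columns.

It remains to treat the case where exactly one is $2$. After permutations, the rows are the linear forms
\[
\rho_1=2y+x_1+x_2,\qquad \rho_2=2y+x_1+x_3,\qquad \rho_3=2y+2x_1+x_2+x_3 .
\]
Pivot to replace $x_2$ by $\rho_1$ and $x_3$ by $\rho_2$, and let $y':=-y$ and $x':=-x_1$. Up to sign, the new rows are
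\[
x_2=2y'+x'+\rho_1,\qquad x_3=2y'+x'+\rho_2,\qquad \rho_3=2y'+\rho_1+\rho_2 ,
\]
and these are the rows of $A_4$.
\end{proof}

\paragraph{Coordinates at a vertex.}
Let $A$ be THM, let $x^*$ be a vertex of $P$, and let $T$ be the set of sides that are tight at $x^*$. Among the elements underlying $T$, choose a maximal set $B_T$ that is independent in $N(A)$, and extend it to a basis $B$ of $N(A)$. By Lemma~\ref{lem:basis}, we can pass to unimodular coordinates $(\xi,\eta)$, where $\xi$ is indexed by $B_T$ and $\eta$ by $B\setminus B_T$. By the maximality of $B_T$, each side $i\in T$ has a normal
\[
(r_i,\,2q_i)\qquad\text{with $r_i$ and $q_i$ integral.}
\]
In $x^*=(\xi^*,\eta^*)$, the vector $2\eta^*$ is integral, and so is $\xi^*$, since every element of $B_T$ underlies a tight side. For $j\in B\setminus B_T$, let $M_j$ be the binary matroid of the vectors
\[
v_{ij}:=(r_i,q_{ij})\bmod2\quad(i\in T)\qquad\text{and}\qquad\Omega:=(0,\dots,0,1).
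\]

\begin{lemma}\label{lem:vertex}
\begin{enumerate}[label=(\alph*)]
\item If $A_4$ is not a minor of $A$, then $\Omega$ is Mengerian in every $M_j$.
\item If $C\subseteq T$ is odd, then $\sum_{i\in C}v_{ij}=\Omega$ for some $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Delete from $A_B$ the rows that underlie no side of $T$, and the columns of $B\setminus B_T$ other than $j$. The result is a minor $(Y\ \ 2q)$ of $A$, and $N((Y\ \ q))$ is $M_j$ up to repeated vectors. Apply Proposition~\ref{prop:A4}.

(b) If the normals of $C\subseteq T$ have an even sum, then
\begin{equation}\label{eq:parity}
h(C)=\sum_{i\in C}(r_i\xi^*+2q_i\eta^*)\equiv\Big(\sum_{i\in C}q_i\Big)(2\eta^*)\pmod2 .
\end{equation}
So, for an odd set $C$, the vector $\sum_{i\in C}r_i$ is even and $\sum_{i\in C}q_i$ has an odd entry.
\end{proof}

\section{Shortest odd cycles}\label{sec:cycles}

In this section we solve a parity problem in binary matroids with a Mengerian element.

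We identify a set $S$ of nonzero vectors over $\GF$ with its matroid, and we write $\spn{U}$ for the span of $U$. An \emph{instance} $(S,R,\sigma)$ consists of a connected such set $S$, a \emph{root} $R\subseteq S$ that is one element or a triangle, and a weight $\sigma(v,\varepsilon)\in\Q_{\ge0}\cup\{\infty\}$ for every \emph{item} $(v,\varepsilon)\in(S\cup\{0\})\times\GF$. To \emph{solve} it is to find, for every \emph{target} $(\beta,\varepsilon)\in\spn R\times\GF$, a set of items of minimum weight whose sum is $(\beta,\varepsilon)$. The instance is \emph{admissible} if $S$ is regular or some element of $R$ is Mengerian in $S$.

\begin{proposition}\label{prop:cycles}
There is a polynomial-time algorithm that either solves a given instance or correctly declares that it is not admissible.
\end{proposition}

\subsection{Splits}

A partition $(U,V)$ of $S$ is a \emph{$k$-separation} if $|U|,|V|\ge k$ and $D:=\spn U\cap\spn V$ has dimension less than $k$. A \emph{split} of a connected set $S$ is a $2$-separation or, if $S$ is $3$-connected, a $3$-separation with $|U|,|V|\ge4$. Thus $S$ has no split exactly when it is internally $4$-connected. For a split, $\Delta:=D\setminus\{0\}$ is one vector or a triangle, and the \emph{parts} are
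\[
S_1:=U\cup\Delta,\qquad S_2:=V\cup\Delta .
\]
Both parts are connected and isomorphic to minors of $S$, and they are $3$-connected if $\Delta$ is a triangle (Seymour~\cite[(2.6), (4.1), (4.3)]{Sey80}). We also use the following known results.

\begin{theorem}\label{thm:known}
Let $M$ be a $3$-connected binary matroid.
\begin{enumerate}[label=(\alph*)]
\item \textup{(Seymour~\cite{Sey80})} If $M$ has no $F_7^*$ minor, it is regular or $F_7$. If it has no $F_7$ minor, it is regular or $F_7^*$.
\item \textup{(Seymour~\cite{Sey80})} If $M$ is internally $4$-connected and regular, it is graphic, cographic, or the $10$-element matroid $R_{10}$.
\item \textup{(Tseng and Truemper~\cite{TseTru86}; see also~\cite{BixRaj89})} If $M$ is internally $4$-connected and has a Mengerian element, it is regular or $F_7$.
\item \textup{(Asano, Nishizeki and Seymour~\cite{AsaNisSey84})} If $M$ has an $F_7$ minor, then every triangle of $M$ is contained in an $F_7$ minor.
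\item \textup{(Oxley~\cite{Oxl87})} If $M$ has at least four elements, then any three elements are contained in an $M(K_4)$ minor.
\end{enumerate}
\end{theorem}

Let $\Delta$ be a triangle. A \emph{claw} of the part $S_i$ is a pair $(I,K)$ of subsets of $S_i\setminus\Delta$ such that $\spn I\cap D=\{0\}$ and, modulo $\spn I$, the set $K$ consists of three distinct vectors of one coset of $D$ other than $D$. The pairwise sums of these three vectors are then the three elements of $\Delta$.

\begin{lemma}\label{lem:claw}
Let $\Delta$ be a triangle and $e\in S_i\setminus\Delta$. Then $S_i$ has a claw $(I,K)$ such that $e\in K$ or $e$ is congruent to an element of $\Delta$ modulo $\spn I$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:known}(e), some $M(K_4)$ minor $S_i/I\setminus J$ contains $e$ and two elements of $\Delta$. Modulo $\spn I$, its elements are six of the seven nonzero vectors of a $3$-dimensional space. The two elements of $\Delta$ remain independent, so $\spn I\cap D=\{0\}$. The four vectors of the space outside $D$ form a coset of $D$, and at least three of them are elements of the minor. Let $K$ consist of three such elements, including $e$ if it is one of them.
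\end{proof}

\begin{lemma}\label{lem:inherit}
Let $(U,V)$ be a split of $S$, and let $\Omega\in S\cap S_2$ be Mengerian in $S$. Then $\Omega$ is Mengerian in $S_2$. Moreover, $S_1$ is regular or some element of $\Delta$ is Mengerian in $S_1$.
\end{lemma}

\begin{proof}
Let $\{i,j\}=\{1,2\}$. If $I\subseteq S_i$ and $\spn I\cap D=\{0\}$, then $\spn I\cap\spn{S_j}=\{0\}$, so contracting $I$ does not change the matroid $S_j$. We use this throughout.

We first assume that $\Delta=\{p\}$. If $\Omega=p$, both parts are restrictions of $S$ and there is nothing to prove. Otherwise, for $e\in S_i\setminus\{p\}$, take a circuit of $S_i$ through $e$ and $p$ and contract its other elements. This shows that $S_j$, with $e$ in the place of $p$, is a minor of $S$. With $i=1$, we get that $\Omega$ is Mengerian in $S_2$. With $i=2$ and $e=\Omega$, we get that $p$ is Mengerian in $S_1$.

Next, let $\Delta$ be a triangle. Every $F_7^*$ minor of $S_j$ is a minor of $S_j\setminus d$ for some $d\in\Delta$. Indeed, write the minor with an independent set of contracted elements. If no element of $\Delta$ were deleted, the elements of $\Delta$ that are not contracted would be dependent in the minor, while every circuit of $F_7^*$ has four elements.

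Let $(I,K)$ be a claw of $S_i$. Contracting $I$ and a suitable element of $K$ makes the other two elements of $K$ congruent to the two elements of $\Delta\setminus\{d\}$. So $S_j\setminus d$ is a minor of $S$. In this minor, the elements of $S_j\setminus\Delta$ represent themselves. An element of $\Delta\setminus\{d\}$ can be represented by an element of $K$, or by any element of $S$ that is congruent to it modulo $\spn I$. Both parts have claws, by Lemma~\ref{lem:claw}. Hence $\Omega$ is Mengerian in $S_2$. Also, if $\Omega$ is congruent to $d'\in\Delta$ modulo $\spn I$ for a claw $(I,K)$ of $S_2$, and in particular if $\Omega=d'$, then $d'$ is Mengerian in $S_1$.

Finally, by Lemma~\ref{lem:claw}, we may assume that $\Omega\in K$ for a claw $(I,K)$ of $S_2$. Suppose that $S_1$ is not regular. It has a triangle, so it is not $F_7^*$. By Theorem~\ref{thm:known}(a) and (d), it has an $F_7$ minor $S_1/I_1\setminus J_1$ that contains $\Delta$. Let $K_1$ be the set of the other four elements of this minor. Modulo $\spn{I\cup I_1}$, the set $K_1$ is a coset $y_1+D$, and $K$ consists of three vectors of a coset $y_2+D$. Since $\spn{S_1}\cap\spn{S_2}=D$, the vectors $y_1$ and $y_2$ are independent modulo $D$. The two cosets form the complement of a hyperplane in a $4$-dimensional space. So $K_1\cup K$ is an $F_7^*$ minor of $S$ that contains $\Omega$, a contradiction.
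\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycles}}

\begin{lemma}\label{lem:graphs}
Instances in which $S$ is graphic or cographic can be recognized and solved in polynomial time.
\end{lemma}

\begin{proof}
The algorithm of Tutte~\cite{Tut60} recognizes them and finds a connected graph $H$ with edge set $S$. The item $(0,0)$ is not needed, and we try both choices for the item $(0,1)$. So consider a target $(\beta,\varepsilon)$ and only the items $(v,\varepsilon')$ with $v\in S$. We call $\varepsilon'$ the parity of the item.

Let $S$ be graphic. Replace every edge by two parallel edges, one for each of its items. A set of items whose vectors sum to $\beta$ is the disjoint union of some circuits and a path between the ends of $\beta$, where the path is empty if $\beta=0$. Some optimal set has no circuit or a single odd one. Shortest walks of either parity between two vertices are shortest paths in a graph on $V(H)\times\GF$. We compare a shortest walk of parity $\varepsilon$ between the ends of $\beta$ with a shortest such walk of parity $\varepsilon+1$ together with a shortest odd closed walk. The better choice, reduced modulo $2$, is optimal.

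Let $S$ be cographic. Replace every edge by a path of two edges, one for each of its items. If $\beta\ne0$, add to the path of $\beta$ a third edge $st$ of weight $0$ and parity $0$. The sets of items whose vectors sum to $\beta$ correspond to the cuts $\delta(W)$, with $s\in W$ and $t\notin W$ if $\beta\neq0$. The parity of $\delta(W)$ is that of $|W\cap Q|$, where $Q$ is the set of vertices incident with an odd number of odd edges. After replacing $\infty$ by a large number, we must minimize a submodular function under one parity constraint. This takes polynomial time~\cite[Section~10.4]{GLS88}, \cite{GoeRam95}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycles}]
If $|S|\le10$, we enumerate all sets of items. Otherwise we look for a split. To do so, we fix two elements of each side in all possible ways, and then four if this fails, and we minimize the submodular function $\operatorname{rank}U+\operatorname{rank}(S\setminus U)$. If there is no split, we apply Lemma~\ref{lem:graphs}. If it does not apply, the instance is not admissible, by Theorem~\ref{thm:known}(b) and (c), and we stop.

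Let $(U,V)$ be a split, where $V$ is the side that contains more than half of $R$. Then $R\subseteq\spn V$, and so $R\subseteq S_2$. We first solve $(S_1,\Delta,\sigma_1)$, where $\sigma_1=\sigma$ on $U\times\GF$ and $\sigma_1=\infty$ elsewhere. Let $f(d,\varepsilon)$, for $d\in D$, be the optimal values. We then solve $(S_2,R,\sigma_2)$, where $\sigma_2(v,\varepsilon)$ is $\sigma(v,\varepsilon)$ if $v\in V\cup\{0\}$, it is $f(v,\varepsilon)$ if $v\in D$, and it is the smaller of the two if both apply.

The second instance has the same optimal values as $(S,R,\sigma)$. Indeed, consider a set of items for a target $(\beta,\varepsilon)$. Since $\beta\in\spn V$, the sum of its items with vectors in $U$ lies in $D\times\GF$. We replace these items by their sum and cancel equal items in pairs, which does not increase the weight. Conversely, every item of the second instance is the sum of a known set of items of $(S,R,\sigma)$ with no larger weight. The symmetric difference of these sets turns a solution of the second instance into a solution of $(S,R,\sigma)$.

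If $(S,R,\sigma)$ is admissible, so are the two new instances. This is clear if $S$ is regular, and it is Lemma~\ref{lem:inherit} otherwise. So, if the recursion stops at some point, the given instance is not admissible.

It remains to bound the running time. We have $|S_1|,|S_2|<|S|$ and $|S_1|+|S_2|\le|S|+6$. By induction, the recursion uses at most $\max\{0,|S|-7\}$ splits. Each finite optimal value is a sum of at most $2|S|+2$ earlier weights, so all numbers have polynomial size.
\end{proof}

\section{Separation and optimization}\label{sec:algorithm}

In this section we prove Theorems~\ref{thm:sep} and~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
If $z\notin P$, we return a violated side. Otherwise, we write $z$ as a convex combination of at most $n+1$ vertices of $P$, which takes polynomial time~\cite[Section~6.5]{GLS88}. For each of these vertices, we construct the set $T$ and the matroids $M_j$ of Section~\ref{sec:vertex}.

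For each $j$, let $S$ be the set of distinct vectors in the connected component of $M_j$ that contains $\Omega$. Let $\sigma(v,\varepsilon)$ be the least slack $s_i(z)$ of a side $i\in T$ with $v_{ij}=v$ and $h_i\equiv\varepsilon\pmod2$, or $\infty$ if there is none. We apply Proposition~\ref{prop:cycles} to $(S,\{\Omega\},\sigma)$. If the instance is declared not admissible, then $A_4$ is a minor of $A$, by Lemma~\ref{lem:vertex}(a). A solution of finite weight for the target $(\Omega,1)$ is a set $C$ of sides with $\sum_{i\in C}r_i$ even and $h(C)$ odd, so it is an odd set. If its weight $s_C(z)$ is less than $1$, we return the inequality $s_C(x)\ge1$. If neither event occurs for any vertex and any $j$, we declare that $z\in P'$.

We now show that the last answer is correct. Let $z\in P\setminus P'$. By Lemma~\ref{lem:closure}, there is an odd set $C$ with $s_C(z)<1$, and we take it inclusionwise minimal. No nonempty proper subset of $C$ has normals with an even sum, since that subset or its complement in $C$ would be odd.

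For every vertex $x^*$ of $P$, the number
\[
s_C(x^*)=h(C)-\Big(\frac12\sum_{i\in C}\tilde a_i\Big)(2x^*)
\]
is a nonnegative integer. Since $s_C(z)<1$, it is $0$ for one of our vertices, and then $C\subseteq T$. For this vertex, Lemma~\ref{lem:vertex}(b) gives an index $j$ with $\sum_{i\in C}v_{ij}=\Omega$. By the minimality of $C$, the set $C\cup\{\Omega\}$ is a circuit of $M_j$, so it lies in the component of $\Omega$. Hence the optimal value for the target $(\Omega,1)$ is at most $s_C(z)<1$, and the algorithm does not declare that $z\in P'$.
\end{proof}

The next lemma is the proximity argument of Cook, Gerards, Schrijver and Tardos~\cite{CooGerSchTar86}, with total half-modularity in place of a bound on the subdeterminants.

\begin{lemma}\label{lem:proximity}
Let $A$ be THM, and let $x^*$ maximize $wx$ over $P$. If~\eqref{eq:IP} is feasible, it has an optimal solution $x$ with $\|x-x^*\|_\infty\le2n$.
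\end{lemma}

\begin{proof}
Let $\bar x$ be optimal for~\eqref{eq:IP}. Consider the pointed cone of the vectors $g$ such that, for every $a\in E(A)$, the number $ag$ is zero or has the sign of $a(\bar x-x^*)$. Let $g$ be the primitive integral vector on an extreme ray, and let $g_k\ne0$. Some $n-1$ linearly independent elements of $E(A)$ vanish on $g$. With the $k$th unit vector, they form a nonsingular submatrix of $\tilde A$, and $g/g_k$ is a column of its inverse. So $2g/g_k$ is integral, and $|g_k|\le2$.

Write $\bar x-x^*=\sum_t\lambda_tg^t$ with at most $n$ such vectors and $\lambda_t\ge0$, and let $d:=\sum_t\lfloor\lambda_t\rfloor g^t$. By the definition of the cone, both $x^*+d$ and $\bar x-d$ lie in $P$. The first gives $wd\le0$, so $x:=\bar x-d$ is optimal, and $\|x-x^*\|_\infty\le2n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first make all numbers small. The entries of $A$ are bounded, so the algorithm of Tardos~\cite{Tar86} finds a maximizer $x^*$ of $wx$ over $P$, or shows that $P$ is empty, in strongly polynomial time. We translate $P$ by $-\lfloor x^*\rfloor$ and intersect it with $[-2n,2n+1]^n$. By Lemma~\ref{lem:proximity}, it suffices to solve the integer program over the resulting polytope $Q$. After tightening the row bounds that are redundant on this box, $Q$ has the form $P(A;b',c',l',u')$ with integral data of absolute value $O(n^2)$. The algorithm of Frank and Tardos~\cite{FraTar87} replaces $w$ by a vector of size polynomial in $n$ that induces the same order on the integral points of the box.

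Next, we maximize this vector over $Q'$ by the ellipsoid method~\cite[Chapter~6]{GLS88}, using Theorem~\ref{thm:sep} for separation. By Lemma~\ref{lem:closure}, $Q'$ is described by inequalities of polynomial size, so the time is polynomial in $m$ and $n$. If the separation algorithm declares that $A_4$ is a minor of $A$, then $A$ does not have the EJ property. If $Q'$ is empty, the integer program is infeasible. Otherwise we obtain an optimal vertex of $Q'$. If it is integral, it solves the integer program. If it is not, then $Q'\ne Q_I$, and $A$ does not have the EJ property.
\end{proof}

\section{Subdeterminants at most 2}\label{sec:bimodular}

In this section we prove Theorem~\ref{thm:bimodular}. The main step is a packing theorem for unimodular families.

\subsection{Packing odd functions}

A finite family $T$ of rational vectors is \emph{unimodular} if every maximal linearly independent subfamily is a basis of the lattice $\Lambda$ generated by $T$. In coordinates with respect to such a basis, $T$ is the family of rows of a totally unimodular matrix. Its matroid is regular, and it is also represented by the images of $T$ in $\Lambda/2\Lambda$. Deleting and contracting elements preserves unimodularity.

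By a \emph{function} we mean a real linear function on the span of $T$. It is \emph{integral} if it is integral on $\Lambda$. It is \emph{elementary} if its values on $T$ lie in $\{0,\pm1\}$ and its zeros in $T$ span a hyperplane. For $\kappa\in\R^T_{\ge0}$ and $p\in\Lambda$, let
\[
\tau(T,\kappa,p):=\min\Big\{\kappa(C):\ C\subseteq T,\ \sum_{a\in C}a\equiv p\pmod{2\Lambda}\Big\}.
\]
We use three standard facts on regular matroids (see~\cite{Sch86,Oxl11,Sey77}).
\begin{enumerate}[label=(U\arabic*)]
\item (Conformal decomposition.) Every function $v$ is a combination $\sum\lambda_gg$ of elementary functions, with $\lambda\ge0$ and $\sum\lambda_g|g(a)|=|v(a)|$ for all $a\in T$. If $v$ is integral, $\lambda$ can be chosen integral.
\item (Max-flow min-cut.) If $p\in\Lambda$ and $T\cup\{p\}$ is unimodular, then $\tau(T,\kappa,p)$ is the maximum of $f(p)$ over the functions $f$ with $|f(a)|\le\kappa_a$ for all $a\in T$.
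\item (Camion's theorem.) Two totally unimodular matrices with the same support differ only by negations of rows and columns.
\end{enumerate}

\begin{proposition}\label{prop:packing}
Let $T$ be unimodular, let $\Omega\in\Lambda$, and assume that $\Omega$ is Mengerian in the binary matroid $M$ of $T\cup\{\Omega\}$ in $\Lambda/2\Lambda$. Let $v$ be a function with $|v(a)|\le\kappa_a$ for all $a\in T$. Then $v$ is a finite combination $\sum\lambda_gg$ of elementary functions such that $\lambda\ge0$,
\[
\sum_g\lambda_g|g(a)|\le\kappa_a\quad(a\in T),\qquad\text{and}\qquad\sum_{g:\ g(\Omega)\text{ odd}}\lambda_g\ge\tau(T,\kappa,\Omega).
\]
\end{proposition}

\begin{proof}
Let $\tau:=\tau(T,\kappa,\Omega)$. We call the two sums the \emph{load} on $a$ and the \emph{odd weight}. It suffices to use integral functions $g$, since decomposing them by (U1) keeps the loads and does not decrease the odd weight. We may change $\Omega$ modulo $2\Lambda$. If $\Omega\in2\Lambda$, then $\tau=0$ and (U1) applies, so we assume that $\Omega\notin2\Lambda$. We use induction on $|T|$, and the identity
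\begin{equation}\label{eq:halves}
\big|\tfrac12(v+f)(a)\big|+\big|\tfrac12(v-f)(a)\big|=\max\{|v(a)|,|f(a)|\}.
\end{equation}

\emph{Case 1: $M$ is regular.} Write $M$ in coordinates with respect to a basis contained in $T$, and take a totally unimodular signing. By (U3), we may assume that it agrees with $T$. So we may assume that $T\cup\{\Omega\}$ is unimodular. By (U2), there is a function $f$ with $f(\Omega)=\tau$ and $|f(a)|\le\kappa_a$ for $a\in T$. Decompose $\frac12(v+f)$ and $\frac12(v-f)$ by (U1) for the family $T\cup\{\Omega\}$, and add the two decompositions. By~\eqref{eq:halves}, the loads are at most $\kappa$, and the odd weight is $\max\{|v(\Omega)|,\tau\}$.

\emph{Case 2: $M\setminus\Omega$ is not connected.} Then $T$ has a partition $(T_1,T_2)$ whose lattices satisfy $\Lambda=\Lambda_1\oplus\Lambda_2$. Write $\Omega=\Omega_1+\Omega_2$ accordingly. The matroid of $T_1\cup\{\Omega_1\}$ is $M/T_2$, and similarly for $T_2$. So induction applies to both families. Since $\tau=\tau(T_1,\kappa,\Omega_1)+\tau(T_2,\kappa,\Omega_2)$, we can add the two decompositions.

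\emph{Case 3: $M\setminus\Omega$ is connected, and $M$ has a $2$-separation $(U,V\cup\{\Omega\})$.} The spans of $U$ and $V$ meet in a line, both over $\Q$ and modulo $2$. Since $M$ and $M\setminus\Omega$ have the same rank, $V$ spans $\Omega$ in $M$, and we may assume that $\Omega$ lies in the lattice generated by $V$. Take a circuit of $T$ that meets $U$ and $V$. Its linear relation has coefficients $\pm1$, and we let $p$ be the sum of the terms from $U$. Contracting all but one of the elements of this circuit on one side shows that $U\cup\{p\}$ and $V\cup\{p\}$ are unimodular, and that the matroid of $V\cup\{p,\Omega\}$ is a minor of $M$. An integral function for $T$ is a pair of integral functions for $U$ and $V$ that agree on $p$.

Let $\kappa_p:=\tau(U,\kappa,p)$. By (U2), $|v(p)|\le\kappa_p$. If a subset of $T$ sums to $\Omega$ modulo $2\Lambda$, then its elements in $U$ sum to $0$ or $p$. Hence $\tau(V\cup\{p\},\kappa,\Omega)=\tau$. By induction, the restriction of $v$ to $V\cup\{p\}$ has a decomposition with odd weight at least $\tau$. Let $\alpha$ and $\beta$ be the total coefficients of its functions with $g(p)=1$ and with $g(p)=-1$. Then $\alpha-\beta=v(p)$ and $\alpha+\beta\le\kappa_p$.

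By (U2), there is a function $f$ for $U$ with $f(p)=\alpha+\beta$ and $|f(a)|\le\kappa_a$ for $a\in U$. Decompose $\frac12(v+f)$ and $\frac12(v-f)$ by (U1) for the family $U\cup\{p\}$. Their values on $p$ are $\alpha$ and $-\beta$. So here too the functions with $g(p)=1$ have total coefficient $\alpha$, and those with $g(p)=-1$ have total coefficient $\beta$. By~\eqref{eq:halves}, the loads on $U$ are at most $\kappa$. Splitting coefficients as needed, we pair the functions of the two sides that have the same nonzero value on $p$. We extend those with $g(p)=0$ by zero. This gives the required decomposition.

\emph{Case 4: $M$ is $3$-connected and not regular.} We first show that $M\cong F_7$. By Theorem~\ref{thm:known}(a), it suffices to exclude an $F_7^*$ minor. Such a minor does not contain $\Omega$, and it is not a minor of the regular matroid $M\setminus\Omega$. So it is $F/\Omega$ for a minor $F$ of $M$ in which $\Omega$ is neither a loop nor a coloop. The dual of $F$ is then a binary matroid of rank $3$ that extends $F_7$, so $\Omega$ is in series with an element $e$ in $F$. But then $F/e$ is an $F_7^*$ minor that contains $\Omega$, a contradiction.

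So $M\setminus\Omega\cong M(K_4)$. By (U3), we may assume that $T$ consists of the vectors $e_i-e_j$ for the edges $ij$ of $K_4$, and that $\Omega=e_1+e_2-e_3-e_4$. A function is a vector of $\R^4$ modulo constants. The eight functions $\pm\chi_i$, where $\chi_i$ is the indicator of the vertex $i$, are odd on $\Omega$. The minimal sets $C$ in the definition of $\tau$ are the three perfect matchings and the four stars $\delta(i)$.

Consider nonnegative coefficients $\lambda$ on the eight functions, with sum $\mu\le\tau$. Let $v':=v-\sum\lambda_gg$, and let $\kappa'$ be $\kappa$ minus the loads. We require that $|v'(a)|\le\kappa'_a$ for all $a\in T$, and that $\kappa'(C)\ge\tau-\mu$ for the seven sets $C$. These conditions define a polytope that contains $0$, and we choose a point of it that maximizes $\mu$. If $\mu=\tau$, we finish by applying (U1) to $v'$. If $\kappa'_a=0$ for some $a$, then $v'(a)=0$, and we contract $a$. The matroid $M/a$ has rank $2$, so it is regular, and Case~1 decomposes $v'$ with loads at most $\kappa'$ and odd weight at least $\tau-\mu$.

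Suppose, finally, that $\mu<\tau$ and $\kappa'>0$. Number the vertices so that $v'_1\ge\dots\ge v'_4$. The stars at $1$ and $4$ consist of two perfect matchings and two copies of the edge $14$. So $\kappa'(\delta(1))+\kappa'(\delta(4))>2(\tau-\mu)$. If $\kappa'(\delta(1))>\tau-\mu$, we increase the coefficient of $\chi_1$ slightly. The conditions on $v'$ still hold, because $v'_1$ is largest and $\kappa'>0$. Those on the sets $C$ still hold, because each of the other six sets has exactly one edge in $\delta(1)$. If $\kappa'(\delta(4))>\tau-\mu$, we do the same with $-\chi_4$. This contradicts the maximality of $\mu$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bimodular}}

The last step of the proof uses the observation of Veselov and Chirkov~\cite{VesChi09} that, when the determinants are at most $2$, integral points can be found on the edges at a fractional vertex.

\begin{proof}[Proof of Theorem~\ref{thm:bimodular}]
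A matrix with the EJ property has no minor $A_4$. Conversely, assume that $A_4$ is not a minor of $A$. Let $P=P(A;b,c,l,u)$, $z\in P'$ and $w\in\R^n$. It suffices to find an integral point $x\in P$ with $wx\ge wz$. Let $x^*$ be a vertex of $P$ that maximizes $wx$. We may assume that it is not integral, and we use the coordinates of Section~\ref{sec:vertex} at $x^*$.

We first describe the cone at $x^*$. The set $B\setminus B_T$ is not empty, because $\xi^*$ is integral. The determinant of any $n$ linearly independent normals $(r_i,2q_i)$ is divisible by $2^{|B\setminus B_T|}$, and it is at most $2$ in absolute value. So $\eta$ is a single variable, $2\eta^*$ is odd, and the vectors $a_i:=(r_i,q_i)$, for $i\in T$, form a unimodular family that generates $\Z^n$. Let $\Omega$ be the last unit vector, and define an affine bijection by
\[
\varphi(\xi,\eta):=(\xi^*-\xi,\ 2\eta^*-2\eta).
\]
Then $s_i(x)=a_i\varphi(x)$ for $i\in T$, so $\varphi$ maps the cone of $P$ at $x^*$ onto $K:=\{v:\ a_iv\ge0\text{ for } i\in T\}$. A point $x$ is integral if and only if $\varphi(x)$ is integral and $\Omega\varphi(x)$ is odd.

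Next, we decompose $v:=\varphi(z)$. Let $\kappa_i:=a_iv=s_i(z)$. By~\eqref{eq:parity}, every $C\subseteq T$ with $\sum_{i\in C}a_i\equiv\Omega\pmod2$ is an odd set, so $\kappa(C)\ge1$. By Lemma~\ref{lem:vertex}(a) and Proposition~\ref{prop:packing}, $v=\sum\lambda_gg$ with $\lambda>0$, with elementary vectors $g$, and with odd weight at least $1$. Since $\sum\lambda_g|a_ig|\le\kappa_i=\sum\lambda_ga_ig$, every $g$ lies in $K$. The linear function $\psi(y):=wx^*-w\varphi^{-1}(y)$ is nonnegative on $K$, because $x^*$ is optimal. Hence one of the vectors $g$ has $\Omega g$ odd and $\psi(g)\le\psi(v)$. The point $x:=\varphi^{-1}(g)$ is integral, and $wx\ge wz$.

It remains to show that $x\in P$. Since $g$ is elementary, it spans an extreme ray of $K$. So the points $\varphi^{-1}(tg)$ with $0\le t\le t_0$ form an edge of $P$, for some $t_0>0$. Its other end $\bar x$ is half-integral. We have $a_ig=1$ for some $i\in T$, so $t_0=s_i(\bar x)\in\frac12\Z$. Moreover, $t_0\,\Omega g=\Omega\varphi(\bar x)$ is an integer, and $\Omega g$ is odd. So $t_0$ is an integer, $t_0\ge1$, and $x\in P$.
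\end{proof}

\section{A further consequence and open questions}\label{sec:remarks}

A finite list of obstructions would give short certificates for the failure of the EJ property. Theorem~\ref{thm:sep} gives them without such a list.

\begin{corollary}
If a THM matrix does not have the EJ property, then this has a certificate that can be checked in polynomial time.
\end{corollary}

\begin{proof}
Some closure $P'$ has a vertex $z$ that is not integral. After an integral translation, $z\in[0,1)^n$. For each side with slack at least $2$ at $z$, decrease $h_i$ by an integer so that the slack lies in $[1,2)$. By Lemma~\ref{lem:closure}, $z$ lies in the new closure. This closure is contained in the old one, so $z$ is a vertex of it. The data now have absolute value $O(n)$. The certificate consists of the data, the point $z$, and $n$ linearly independent sides or cuts that are tight at $z$. The algorithm of Theorem~\ref{thm:sep} then confirms that $z$ is in the closure, or declares that $A_4$ is a minor. Either answer shows that the EJ property fails.
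\end{proof}

Excluding $A_4$ alone does not make~\eqref{eq:IP} easy. For a graph, take variables $p_v,t_e\in\{0,1\}$ and $y_e\in\{-1,0\}$, with the equation $p_u-p_v+t_e+2y_e=0$ for each edge $e=uv$. Maximizing $\sum t_e$ is the maximum cut problem. The matrix arises from a totally unimodular matrix by doubling columns, so it is THM and its matroid over $\Q$ is regular. It has no minor $A_4$, because the matroid of $A_4$ is the dual of the non-Fano matroid~\cite{dP26}. So the complexity of the class that Gerards and Schrijver had in mind, which is larger than the class of Theorem~\ref{thm:main}, depends on $A_3$.

\begin{question}
Can~\eqref{eq:IP} be solved in polynomial time for the THM matrices that have neither $A_3$ nor $A_4$ as a minor?
\end{question}

We used total half-modularity to describe the closure, to identify $A_4$, and to place each violated cut at a vertex. Our proof does not cover the matrices with the EJ property that are not THM.

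\begin{question}
Can~\eqref{eq:IP} be solved in polynomial time for all integral matrices with the EJ property?
\end{question}

\begin{thebibliography}{99}\small

\bibitem{AppKot04} G.~Appa and B.~Kotnyek, \emph{Rational and integral $k$-regular matrices}, Discrete Math. \textbf{275} (2004), 1--15.

\bibitem{AppKotPapPit07} G.~Appa, B.~Kotnyek, K.~Papalamprou, and L.~Pitsoulis, \emph{Optimization with binet matrices}, Oper. Res. Lett. \textbf{35} (2007), 345--352.

\bibitem{ArtWeiZen17} S.~Artmann, R.~Weismantel, and R.~Zenklusen, \emph{A strongly polynomial algorithm for bimodular integer linear programming}, Proceedings of STOC 2017, 1206--1219.

\bibitem{AsaNisSey84} T.~Asano, T.~Nishizeki, and P.~D. Seymour, \emph{A note on nongraphic matroids}, J. Combin. Theory Ser. B \textbf{37} (1984), 290--293.

\bibitem{BixRaj89} R.~E. Bixby and A.~Rajan, \emph{A short proof of the Truemper--Tseng theorem on max-flow min-cut matroids}, Linear Algebra Appl. \textbf{114/115} (1989), 277--292.

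\bibitem{CapFis96} A.~Caprara and M.~Fischetti, \emph{$\{0,\frac12\}$-Chv\'atal--Gomory cuts}, Math. Program. \textbf{74} (1996), 221--235.

\bibitem{Chv73} V.~Chv\'atal, \emph{Edmonds polytopes and a hierarchy of combinatorial problems}, Discrete Math. \textbf{4} (1973), 305--337.

\bibitem{ConGerZam07} M.~Conforti, A.~M.~H. Gerards, and G.~Zambelli, \emph{Mixed-integer vertex covers on bipartite graphs}, Proceedings of IPCO 2007, 324--336.

\bibitem{CooGerSchTar86} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos, \emph{Sensitivity theorems in integer linear programming}, Math. Program. \textbf{34} (1986), 251--264.

\bibitem{dP09thesis} A.~Del Pia, \emph{On matrices with the Edmonds--Johnson property}, Ph.D. thesis, Universit\`a di Padova, 2009.

\bibitem{dP26lattice} A.~Del Pia, \emph{$0/1$ integer programming over polytopes of Chv\'atal rank one is as hard as lattice problems}, arXiv:2610.10911, 2026.

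\bibitem{dP26} A.~Del Pia, \emph{The Gerards--Schrijver conjecture on the Edmonds--Johnson property is false}, arXiv:2611.28580, 2026.

\bibitem{dPMusZam18} A.~Del Pia, A.~Musitelli, and G.~Zambelli, \emph{On matrices with the Edmonds--Johnson property arising from bidirected graphs}, J. Combin. Theory Ser. B \textbf{130} (2018), 49--91.

\bibitem{dPZam09} A.~Del Pia and G.~Zambelli, \emph{Half-integral vertex covers on bipartite bidirected graphs: total dual integrality and cut-rank}, SIAM J. Discrete Math. \textbf{23} (2009), 1281--1296.

\bibitem{EdmJoh73} J.~Edmonds and E.~L. Johnson, \emph{Matching, Euler tours and the Chinese postman}, Math. Program. \textbf{5} (1973), 88--124.

\bibitem{FraTar87} A.~Frank and \'E.~Tardos, \emph{An application of simultaneous Diophantine approximation in combinatorial optimization}, Combinatorica \textbf{7} (1987), 49--65.

\bibitem{GerSch86} A.~M.~H. Gerards and A.~Schrijver, \emph{Matrices with the Edmonds--Johnson property}, Combinatorica \textbf{6} (1986), 365--379.

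\bibitem{GoeRam95} M.~X. Goemans and V.~S. Ramakrishnan, \emph{Minimizing submodular functions over families of sets}, Combinatorica \textbf{15} (1995), 499--513.

\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver, \emph{Geometric algorithms and combinatorial optimization}, Springer, 1988.

\bibitem{GroTru89} M.~Gr\"otschel and K.~Truemper, \emph{Decomposition and optimization over cycles in binary matroids}, J. Combin. Theory Ser. B \textbf{46} (1989), 306--337.

\bibitem{Oxl87} J.~Oxley, \emph{On nonbinary $3$-connected matroids}, Trans. Amer. Math. Soc. \textbf{300} (1987), 663--679.

\bibitem{Oxl11} J.~Oxley, \emph{Matroid theory}, second ed., Oxford University Press, 2011.

\bibitem{PadRao82} M.~W. Padberg and M.~R. Rao, \emph{Odd minimum cut-sets and $b$-matchings}, Math. Oper. Res. \textbf{7} (1982), 67--80.

\bibitem{Sch86} A.~Schrijver, \emph{Theory of linear and integer programming}, Wiley, 1986.

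\bibitem{Sey77} P.~D. Seymour, \emph{The matroids with the max-flow min-cut property}, J. Combin. Theory Ser. B \textbf{23} (1977), 189--222.

\bibitem{Sey80} P.~D. Seymour, \emph{Decomposition of regular matroids}, J. Combin. Theory Ser. B \textbf{28} (1980), 305--359.

\bibitem{Tar86} \'E.~Tardos, \emph{A strongly polynomial algorithm to solve combinatorial linear programs}, Oper. Res. \textbf{34} (1986), 250--256.

\bibitem{Tru87} K.~Truemper, \emph{Max-flow min-cut matroids: polynomial testing and polynomial algorithms for maximum flow and shortest routes}, Math. Oper. Res. \textbf{12} (1987), 72--96.

\bibitem{TseTru86} F.~T. Tseng and K.~Truemper, \emph{A decomposition of the matroids with the max-flow min-cut property}, Discrete Appl. Math. \textbf{15} (1986), 329--364.

\bibitem{Tut60} W.~T. Tutte, \emph{An algorithm for determining whether a given binary matroid is graphic}, Proc. Amer. Math. Soc. \textbf{11} (1960), 905--917.

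\bibitem{VesChi09} S.~I. Veselov and A.~J. Chirkov, \emph{Integer program with bimodular matrix}, Discrete Optim. \textbf{6} (2009), 220--222.

\bibitem{Zam26} G.~Zambelli, \emph{Mixed-integer dual network problems are solvable in strongly polynomial time}, arXiv:2611.14045, 2026.

\end{thebibliography}

\end{document}
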